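# The limits of resampling for conditional independence testing under isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hore, Soloff, Barber and Samworth test $X\perp\!\!\!\perp Y\mid Z$ assuming only that $X$ is stochastically increasing in $Z$, at the price of restricting the test statistic. We determine how far this restriction can be lifted by samplers that, like model-X methods, generate copies of $X$ without looking at $Y$. When $X$ has conditional densities and $Z$ is continuous, no such sampler that is valid for every statistic has power above its level. When $X$ has $m$ ordered values and $Z$ is scalar, samplers that change a fixed fraction of the data have minimax excess Type I error of order $\min\{1,mn^{-1/6}\}$. This error is the worst case over statistics and levels, with ties broken at random. Likelihood-ratio ordering removes the factor $m$: for scalar $Z$, error $O(n^{-1/6})$ is attainable for every real $X$ without smoothness, and this rate is optimal already for binary $X$. We also find the sharp rates with unlabeled data, and for binary $X$ with uniform multivariate $Z$.

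## 1 Introduction

Let $X$ be real, let $Z\in\mathbb R^d$, and suppose we wish to test

$$H_0^{\rm CI}: X\perp\!\!\!\perp Y\mid Z .$$

For continuous $Z$, no valid test has nontrivial power (Shah and Peters, 2020). Hore et al. (2024) showed that a shape constraint is enough to escape this conclusion. Write $P_z$ for the law of $X$ given $Z=z$, and $\preceq$ for the coordinatewise order.

**Assumption 1** (Stochastic monotonicity). *If $z\preceq z'$, then $P_z([x,\infty))\le P_{z'}([x,\infty))$ for all $x$.*

Their PairSwap-ICI test swaps $X$ within ordered pairs. It is valid in finite samples, provided that the statistic is a sum of anti-monotone functions of those pairs. Model-X tests (Candès et al., 2018; Berrett et al., 2020) accept any statistic, but need to know $P_z$.

In their Section 8, Hore et al. suggest estimating $P_z$ by isotonic distributional regression (Henzi, Ziegel and Gneiting, 2021) and then running a model-X test. They ask whether such a test can be made valid in finite samples. They also ask what could be done under the following stronger ordering (see Shaked and Shanthikumar, 2007).

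**Assumption 2** (Likelihood-ratio ordering). *If $z\preceq z'$, then $P_z$ and $P_{z'}$ have densities $f,f'$ with respect to some measure such that $f(y)f'(x)\le f(x)f'(y)$ for all $x\le y$.*

The two assumptions coincide for binary $X$.

### 1.1 Our contribution

We show that the answer to the first question depends sharply on which ordering is assumed. Suppose there are $n$ labeled observations and $N\ge n$ observations of $(X,Z)$ in total. Put

$$r_d(m)=\min\Big\{1,\ \frac{mn}{N^{1/d}},\ \frac{m\sqrt n}{N^{(d+1)/(d(d+2))}}\Big\}.$$

Consider samplers that do not use $Y$, and require them to change a fixed fraction of the data on a class of regular laws. The smallest excess Type I error that they can guarantee over all statistics and levels is as follows. Precise definitions are in Section 1.2.

| $X$ | $Z$ | Assumption | Minimax order | Case $N=n$ |
|---|---|---|---|---|
| $m$ ordered values | scalar | 1 | $r_1(m)$ | $\min\{1,mn^{-1/6}\}$ |
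| any real variable | scalar | 2 | $r_1(2)$ | $n^{-1/6}$ |
| binary | uniform on a cube, $d\ge2$ | 1 or 2 | $r_d(2)$ | $1$ |

For continuous $X$ and $Z$ under Assumption 1, the obstruction is complete. A sampler that is valid for every statistic is powerless, whatever the value of $N$ (Theorem 3). In particular, the proposed plug-in conditional randomization test has worst-case Type I error one.

The upper bounds come from a *screened* permutation sampler. It uses the ordering to decide from the data where permuting is safe.

### 1.2 Background: resampling tests

We observe independent triples $(X_i,Y_i,Z_i)_{i\le n}$ and further independent pairs $(X_i,Z_i)_{n<i\le N}$ from the same law. Write $\mathbf X=(X_i)_{i\le n}$, $\mathbf Y=(Y_i)_{i\le n}$ and $\mathbf Z=(Z_i)_{i\le N}$.

A *sampler* $\mathcal S$ is any randomized map from $(X_i,Z_i)_{i\le N}$ to copies $\mathbf X^{(1)},\dots,\mathbf X^{(M)}\in\mathbb R^n$, where $M\ge1$. A *statistic* is any measurable function $T(\mathbf x)=T(\mathbf x,\mathbf Y,\mathbf Z)$. With $T_0=T(\mathbf X)$, $T_k=T(\mathbf X^{(k)})$ and an independent $U\sim{\rm Unif}[0,1]$, the p-value is

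$$p=\frac{\#\{k\ge1:T_k>T_0\}+U\,(1+\#\{k\ge1:T_k=T_0\})}{M+1}.$$

Let $\tilde{\mathbf X}$ be a copy chosen uniformly at random. For a class $\mathcal P$ of null laws, define

$${\rm Err}(\mathcal S;\mathcal P)=\sup_{P\in\mathcal P}\,\sup_{T}\,\sup_{\alpha\in[0,1]}\big\{P(p\le\alpha)-\alpha\big\},\qquad {\rm Mov}(\mathcal S;P)=\frac1n\sum_{i\le n}P(\tilde X_i\ne X_i).$$

The sampler that returns $\mathbf X$ has no error and no power, so we will require ${\rm Mov}$ to be bounded below. Section 4 relates this requirement to power.

We use the following classes of laws satisfying $H_0^{\rm CI}$:

- $\mathcal P_{\rm SI}$ and $\mathcal P_{\rm LR}$ contain those satisfying Assumptions 1 and 2, respectively.
- $\mathcal P_m\subset\mathcal P_{\rm SI}$ contains those with $X\in[m]$, where $m\ge2$.
- $\mathcal R_m\subset\mathcal P_m$ contains the *regular* laws, for which $Z$ is uniform on $[0,1)^d$ and $\frac1{2m}\le P_z(\{x\})\le\frac3{2m}$ for all $x\in[m]$ and $z$.

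**Earlier work.** Berrett et al. (2020) bound the excess error of model-X tests by the total variation distance between the true and fitted product laws. For binary $X$ and scalar $Z$, inserting the isotonic rate $N^{-1/3}$ gives $\sqrt nN^{-1/3}$, which is vacuous unless $N\gg n^{3/2}$. Our rate is at most of order $\sqrt nN^{-2/3}$.

Neighbor resampling (Sen et al., 2017) and local permutation (Kim et al., 2022; Chen, Hore and Barber, 2026) rely on smoothness in $z$ for their guarantees with general statistics. Our sampler adds a screening step to the small blocks of Chen, Hore and Barber. Approximate co-sufficient sampling (Barber and Janson, 2022) also targets arbitrary statistics, and Zhu and Barber (2023) extend it to parametric models with constraints such as monotonicity. These works analyze particular samplers, whereas our lower bounds cover all samplers.

Our constructions borrow two ideas. Hiding structure at a fine scale follows Shah and Peters (2020). Staircases and antichains are standard in isotonic lower bounds (Birgé, 1987; Han et al., 2019).

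## 2 Methodology

Permuting neighbors in $Z$ is not enough. If $X=\mathbb 1\{Z>z_0\}$, then with constant probability one block straddles $z_0$, and a suitable statistic detects that this block has been permuted. We therefore permute only where the surrounding data certify that $P_z$ changes slowly. The ordering makes such a certificate possible, because it traps $P_z$ between the laws on either side.

Let $d=1$. Fix a block size $B\ge2$ and constants $\gamma\in(0,1)$ and $A\ge1$, and set $W=B\lceil N^{2/3}\rceil$.

1. Sort all $N$ points by $Z$, breaking ties at random. Cut the list into *blocks* of $B$ points and *windows* of $W$ points. A window is *interior* if it has a full window on each side. Let $\hat F^-$ and $\hat F^+$ be the empirical distribution functions of $X$ in its lower and upper neighbors, and put $\hat D=\hat F^--\hat F^+$.

2. Give each interior window a *safe set* $G$, by one of two rules.

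   **(a)** For $X\in[m]$, take $G=[m]$ if $m>\gamma N^{1/3}/B$. Otherwise take
   $$G=\big\{x:\ \hat F^-(x)-\hat F^-(x-1)\ge\gamma/m,\ \ \hat D(x)+\hat D(x-1)\le A/\sqrt W\big\}.\tag{1}$$

   **(b)** For real $X$, take $G=\emptyset$ if $\|\hat D\|_\infty>A/\sqrt W$. Otherwise take
   $$G=\big\{x:\ \hat F^+(x)\ge\gamma,\ \ 1-\hat F^-(x-)\ge\gamma\big\}.$$

3. A block is *free* if it lies in an interior window and all its $X$ values belong to that window's safe set. All points outside free blocks are *frozen*.

4. To form each copy, permute the $X$ values uniformly and independently within each free block, and report the $n$ labeled coordinates.

### 2.1 Validity

Say that a law has *spread at most $\Lambda$* if some measure $\nu$ of total mass $\Lambda$ satisfies $P_z\le\nu$ for all $z$. Binary $X$ has spread at most $2$. A Gaussian location model with bounded mean function has finite spread. We use this condition only to show that few points are frozen. Validity does not need it.

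**Theorem 1.** *Let $d=1$, and fix $B\ge2$, $\eta\in(0,1)$ and $\Lambda\ge1$. There are $\gamma,A,C,N_0$, depending only on $(B,\eta,\Lambda)$, such that for all $N\ge N_0$, $n\le N$ and $M\ge1$:*

*(a) rule (a) gives ${\rm Err}(\mathcal S;\mathcal P_m)\le C\,r_1(m)$ for every $m\ge2$;*

*(b) rule (b) gives ${\rm Err}(\mathcal S;\mathcal P_{\rm LR})\le C\,r_1(2)$.*

*In each case, if the law of $(X,Z)$ satisfies the corresponding ordering and has spread at most $\Lambda$, then each labeled point is frozen with probability at most $\eta$.*

Rejecting when $p\le\alpha-Cr_1$, with the appropriate $r_1$, therefore gives a test of level $\alpha$ in finite samples. The statistic may refit a model on the labeled data for each copy, so no data splitting is needed.

For $d\ge2$ and binary $X$, we replace step 1 by a grid. The windows are cubes of side $1/K$, where $K=\lceil N^{1/(d+2)}\rceil$. Each is divided into $R^d$ cubic cells, where $R=\lfloor(\eta N/4B)^{1/d}/K\rfloor$. The points in each cell are grouped at random into blocks of size $B$, and leftover points are frozen. The neighbors of a window are its translates by $\pm(1,\dots,1)/K$. With $W=N/(2K^d)$, we define $G$ by (1) if both neighbors contain at least $W$ points, and set $G=\emptyset$ otherwise.

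**Theorem 2.** *Let $d\ge2$, and fix $B\ge2$ and $\eta\in(0,1)$. There are $\gamma,A,C,N_0$, depending only on $(B,\eta,d)$, with the following property for $N\ge N_0$. Over the laws in $\mathcal P_2$ with $Z$ uniform on $[0,1)^d$, this sampler has error at most $C\,r_d(2)$, and each labeled point is frozen with probability at most $\eta$.*

Both theorems are proved in Appendix A.

## 3 Hardness of resampling

### 3.1 Continuous $X$ under stochastic monotonicity

A copy that equals $\mathbf X$ ties with it under every statistic. Hence every p-value is at least

$$p_0=\frac{U\,(1+\#\{k:\mathbf X^{(k)}=\mathbf X\})}{M+1}.$$

**Theorem 3.** *Let $P$ be any law of $(X,Y,Z)$, null or not, that satisfies Assumption 1. Suppose that each $P_z$ has a Lebesgue density and that the first coordinate of $Z$ is nonatomic. Then for every sampler and all $n,N,M,\alpha$,*

$$\sup_TP(p\le\alpha)\ \le\ P(p_0\le\alpha)\ \le\ \sup_{Q\in\mathcal P_{\rm SI}}\sup_TQ(p\le\alpha).$$

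*Proof.* Only the second inequality needs proof. Fix $J\in\mathbb N$. Let $j(z)\in[J]$ be a nondecreasing function of the first coordinate such that $j(Z)$ is uniform. For $\delta>0$ and $u\in[0,1)^J$, let $Q_{\delta,u}$ be the law obtained by making $Y$ constant and replacing $X$ by

$$X'=\delta\big(\lfloor X/\delta\rfloor+j(Z)+u_{j(Z)}\big).$$

Since $j+u_j$ increases with $j$, we have $Q_{\delta,u}\in\mathcal P_{\rm SI}$.

Take $T(\mathbf x)=\sum_{i\le n}\cos\{2\pi(x_i/\delta-u_{j(Z_i)})\}$. Under $Q_{\delta,u}$ the observed data maximize $T$, and the p-value equals

$$p_\delta=\frac{U\,(1+\#\{k:\mathbf X^{(k)}-\mathbf X\in\delta\mathbb Z^n\})}{M+1}.$$

This expression does not involve $u$.

Now draw $u$ uniformly. With probability at least $1-N^2/J$, the values $j(Z_1),\dots,j(Z_N)$ are distinct. Given such a $\mathbf Z$, the $X_i'$ are independent. The density of $X_i'$ is the width-$\delta$ histogram of $P_{Z_i}$, translated by at most $\delta J$. It converges in $L^1$ to the density of $P_{Z_i}$ as $\delta\to0$. By dominated convergence,

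$$\mathbb E_u\,Q_{\delta,u}(p_\delta\le\alpha)\ge P(p_\delta\le\alpha)-N^2/J-o(1).$$

A fixed nonzero vector lies in $\delta\mathbb Z^n$ for only countably many $\delta$. By Fubini's theorem, for Lebesgue-almost every $\delta$ we have $p_\delta=p_0$ almost surely under $P$. Let $\delta\to0$ along such values, and then let $J\to\infty$. $\square$

Thus the power of any statistic is at most the worst-case size. Suppose the copies are drawn from a conditional law fitted on the unlabeled data. Under $P$ they differ from $\mathbf X$ almost surely, so the worst-case size is one whenever $\alpha\ge1/(M+1)$. If $Y$ records $(\delta,u_{j(Z)})$ instead of being constant, a single fixed statistic witnesses this failure.

### 3.2 Finitely many values

**Theorem 4.** *Let $\rho\in(0,1]$. Suppose that $d=1$ and $m\ge2$, or that $d\ge2$ and $m=2$. There is $c=c(\rho,d)>0$ such that, for all $n\le N$ and $M\ge1$, every sampler with ${\rm Mov}(\mathcal S;P)\ge\rho$ for all $P\in\mathcal R_m$ satisfies*

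$${\rm Err}(\mathcal S;\mathcal R_m)\ge c\,r_d(m).$$

The proof is in Appendix B. For $d=1$ and $N=n$, the idea is as follows. We use a staircase with about $n^{1/3}$ steps, each too small to locate. At each step, Assumption 1 leaves room for one observation whose probabilities oscillate in $x$ with relative size $mn^{-1/3}$. The sampler cannot identify these observations, so it changes a fixed fraction of them. A statistic that knows their positions then sees a discrepancy of order $\sqrt{n^{1/3}}\cdot mn^{-1/3}=mn^{-1/6}$. Assumption 2 forbids such oscillations, which is why Theorem 1(b) has no factor $m$.

**Corollary 5.** *For $N\ge N_0(d)$, the following hold with constants depending only on $d$.*

*(i) For $d=1$, the infimum of ${\rm Err}(\mathcal S;\mathcal P_m)$ over samplers with ${\rm Mov}\ge1/10$ on $\mathcal R_m$ is of order $r_1(m)$.*

*(ii) For $d=1$, the infimum of ${\rm Err}(\mathcal S;\mathcal P_{\rm LR})$ over samplers with ${\rm Mov}\ge1/10$ on $\mathcal R_2$ is of order $r_1(2)$.*

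*(iii) For $d\ge2$, the infimum of the error over the class in Theorem 2, among samplers with ${\rm Mov}\ge1/10$ on $\mathcal R_2$, is of order $r_d(2)$.*

*Proof.* The lower bounds follow from Theorem 4, since $\mathcal R_2\subset\mathcal P_{\rm LR}$. For the upper bounds, take $B=2$, $\Lambda=2$ and $\eta=1/40$. Under a regular law, the two values in a block differ with probability at least $1/4$. Hence ${\rm Mov}\ge1/8-\eta=1/10$. $\square$

In case (i), the error can vanish exactly when $N\gg\min\{mn,\ m^{3/2}n^{3/4}\}$. In case (iii), it can vanish exactly when $N\gg n^{d(d+2)/(2d+2)}$.

**Remark 1.** Theorems 1–3 also hold for the conservative p-value, in which $U$ is replaced by $1$. Theorem 4 uses random tie-breaking, without which a sampler could offset its error by occasionally returning $\mathbf X$. It also uses the supremum over $\alpha$.

## 4 Power analysis

We now check that changing the data is necessary for power, and that the screened sampler changes enough. Let $d=1$ and $N=n$. Consider alternatives with $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X,Z]=\beta s(X)$, where $|s|\le1$ and $\beta\in[0,1]$. We use the statistic $T(\mathbf x)=\sum_iY_is(x_i)$.

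**Proposition 6.** *(i) For any sampler, the power exceeds the rejection probability at $\beta=0$ by at most $\beta\sqrt{Mn\,{\rm Mov}}$.*

*(ii) Use either sampler of Theorem 1 with $B=2$. Suppose that $(X,Z)$ satisfies the corresponding ordering, has spread at most $\Lambda$, and has ${\rm Var}(s(X)\mid Z)\ge v>0$. Then*

$$\mathbb E\,p\le\frac1{M+1}+e^{-n\beta^2v/32}+\frac{16\eta}v+O\Big(\frac1{nv^2}\Big).$$

*Proof.* (i) Condition on $(\mathbf X,\mathbf Z)$ and the copies. The p-value depends only on those $Y_i$ whose position is changed in some copy. Each contributes at most $\beta^2$ to the Kullback–Leibler divergence from $\beta=0$. Their expected number is at most $Mn\,{\rm Mov}$. Apply the inequalities of Pinsker and Jensen.

(ii) Let $V=\sum_i\{s(X_i)-s(\tilde X_i)\}^2$. Since $\tilde{\mathbf X}$ is a permutation of $\mathbf X$, the difference $T(\mathbf X)-T(\tilde{\mathbf X})$ has conditional mean $\beta V/2$. By Hoeffding's inequality, it is nonpositive with conditional probability at most $e^{-\beta^2V/8}$.

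If every block were free, $V$ would be, given $\mathbf Z$, a sum of independent bounded terms with mean at least $(n-1)v$. Each frozen point lowers $V$ by at most $4$. The inequalities of Chebyshev and Markov give $\mathbb P(V<nv/4)\le O(1/(nv^2))+16\eta/v$. Finally, $\mathbb E\,p\le1/(M+1)+\mathbb P\{T(\tilde{\mathbf X})\ge T(\mathbf X)\}$. $\square$

So under Assumption 2, with $M$ large and $\eta$ small, the corrected test detects these alternatives once $\beta$ is a large multiple of $n^{-1/2}$. If $X$ and $Z$ are continuous, Theorem 3 shows that no sampler valid over $\mathcal P_{\rm SI}$ for all statistics can detect them at any $\beta$.

## 5 Discussion

For continuous $X$, stochastic monotonicity supports valid tests but does not support model-X resampling with arbitrary statistics. Some restriction, such as the one Hore et al. place on the statistic, is unavoidable. Likelihood-ratio ordering supports both when $Z$ is scalar. Several questions remain.

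- *Constants.* We have not optimized $C$ and $N_0$, and the level correction is unlikely to be practical at moderate sample sizes.
- *Multivariate confounders.* For $d\ge2$, our sharp rate covers only binary $X$ and uniform $Z$.
- *Samplers that use $Y$.* Our definition includes the conditional randomization and conditional permutation tests. It excludes matchings chosen from $\mathbf Y$.

## A Proofs of results from Section 2

**Notation.** Write $P_i=P_{Z_i}$, with density $f_i$ and distribution function $F_i$. Let $i_\ell$ be the first point of block $\ell$, and let $G_\ell$ be the safe set of its window, taken to be empty outside interior windows.

For an interior window, let $F^\pm=\mathbb E[\hat F^\pm\mid\mathbf Z]$ and $D=F^--F^+$. Every point $i$ in the window satisfies $F^-\ge F_i\ge F^+$. Given $\mathbf Z$, the $X$ values in a window are independent of its safe set.

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that ${\rm d_{TV}}\le H$. Constants in $\lesssim$ may depend on $B,\eta,\Lambda,\gamma,A,d$.

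### A.1 Two lemmas

**Lemma A.1.** *Under $H_0^{\rm CI}$, for every $T$ and $\alpha$,*

$$|P(p\le\alpha)-\alpha|\lesssim\min\big\{n\tau/N,\ \sqrt{nh/N}\big\},$$

*where*

$$\tau=\mathbb E\sum_\ell\mathbb 1\{G_\ell\ne\emptyset\}\sum_{i\in\ell}{\rm d_{TV}}(P_i,P_{i_\ell}),\qquad h=\mathbb E\sum_\ell\sum_{i\in\ell}\int_{G_\ell}\big(\sqrt{f_i}-\sqrt{f_{i_\ell}}\big)^2 .$$

*Proof.* Condition on $\mathbf Y$, $\mathbf Z$, the grouping, the multiset of $X$ values in each block, and the $X$ values outside blocks. This determines which blocks are free. The arrangements within blocks are then independent, with laws $\pi_\ell$, say.

Let $\mathcal L$ be the set of free blocks containing a labeled point. If $\pi_\ell$ were the uniform law $\pi_\ell^0$ for every $\ell\in\mathcal L$, the data and copies would be exchangeable and $p$ would be uniform. The error is therefore at most

$$\min\Big\{\mathbb E\sum_{\ell\in\mathcal L}{\rm d_{TV}}(\pi_\ell,\pi^0_\ell),\ \Big(\mathbb E\sum_{\ell\in\mathcal L}H^2(\pi_\ell,\pi^0_\ell)\Big)^{1/2}\Big\}.$$

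The construction treats the $N$ points symmetrically. So, given the data without their labels, a block contains a labeled point with probability at most $Bn/N$.

Fix a block, and condition on $\mathbf Z$, the grouping and $G=G_\ell$. Let $f=\prod_{i\in\ell}f_i$, let $f^{\rm sym}$ be its symmetrization, and let $g=f_{i_\ell}^{\otimes B}$. Then

$$\mathbb E\big[\mathbb 1\{\ell\text{ free}\}H^2(\pi_\ell,\pi^0_\ell)\big]=\int_{G^B}(\sqrt f-\sqrt{f^{\rm sym}})^2\le4\int_{G^B}(\sqrt f-\sqrt g)^2\le4B\sum_{i\in\ell}\int_G(\sqrt{f_i}-\sqrt{f_{i_\ell}})^2 .$$

The first inequality holds because $g$ and $G^B$ are symmetric, so by convexity $f^{\rm sym}$ is at least as close to $g$ as $f$ is. The second follows by replacing one factor at a time. The same argument gives ${\rm d_{TV}}(f,f^{\rm sym})\le2\sum_{i\in\ell}{\rm d_{TV}}(P_i,P_{i_\ell})$. $\square$

For the next lemma, condition on $\mathbf Z$ and fix a window whose neighbors each contain at least $W$ points. Put

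$$e=\|\hat F^--F^-\|_\infty+\|\hat F^+-F^+\|_\infty .$$

Symmetrization and Doob's inequality give $\mathbb Ee^2\le64/W$. Changing one observation changes $e$ by at most $1/W$.

**Lemma A.2.** *Let $V$ be the fraction of the $X$ values in one neighbor that lie in a given Borel set, and let $v=\mathbb EV$. Suppose $\Delta\ge0$ is a constant and $|\hat\Delta-\Delta|\le2e$. Then for every $a>0$,*

$$\Delta^2\,\mathbb P\big(V\ge a,\ \hat\Delta\le A/\sqrt W\big)\lesssim\frac{v}{aW}.$$

*Proof.* On this event, $\Delta^2\le(V/a)(2A^2/W+8e^2)$. Conditionally on any one observation, the mean of $e^2$ is at most $2\mathbb Ee^2+2/W^2\lesssim1/W$. Since $V$ is an average of indicators of single observations, $\mathbb E[Ve^2]\lesssim v/W$. $\square$

### A.2 Proof of Theorem 1(a)

*Error.* For a block $\ell$, let $E_\ell$ be the difference between the distribution functions of its first and last points. For $i\in\ell$,

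$$|f_i(x)-f_{i_\ell}(x)|\le E_\ell(x)+E_\ell(x-1).\tag{2}$$

Telescoping gives $\sum_\ell E_\ell(x)\le1$, so $\tau\le Bm$.

Suppose first that $m>\gamma N^{1/3}/B$. If $n\le N^{2/3}$, then $mn/N\le m\sqrt nN^{-2/3}$. Otherwise $m\sqrt nN^{-2/3}\gtrsim1$. In both cases $\min\{1,mn/N\}\lesssim r_1(m)$, which proves the error bound. At most $3W$ points are frozen in this case.

Now suppose that rule (1) is used. Fix an interior window and $x\in[m]$, and put

$$\Delta(x)=D(x)+D(x-1),\qquad v=F^-(x)-F^-(x-1).$$

For $i,j$ in the window, both $|f_i(x)-v|$ and $\delta:=|f_i(x)-f_j(x)|$ are at most $\Delta(x)$. If $\Delta(x)\le v/2$, then $(\sqrt{f_i(x)}-\sqrt{f_j(x)})^2\le\delta^2/(2v)$. Otherwise this square is at most $\delta\le2\delta\Delta(x)/v$. The bound $2\delta\Delta(x)/v$ thus holds in both cases. Lemma A.2 with $a=\gamma/m$ gives

$$\mathbb P(x\in G\mid\mathbf Z)\,\big(\sqrt{f_i(x)}-\sqrt{f_j(x)}\big)^2\lesssim\frac{m\,|f_i(x)-f_j(x)|}{W\Delta(x)}.\tag{3}$$

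The left side vanishes if $v=0$ or $\Delta(x)=0$.

By (2) and telescoping, the sum of $|f_i(x)-f_{i_\ell}(x)|$ over the window is at most $B\Delta(x)$. Summing (3) over points, values and windows gives $h\lesssim m^2N/W^2\lesssim m^2N^{-1/3}$. Lemma A.1 now gives the error bound.

*Frozen points.* Let $i$ lie in an interior window, and let $V(x)=\hat F^-(x)-\hat F^-(x-1)$. We have

$$\sum_xf_i(x)\mathbb 1\{V(x)<\gamma/m\}\le\gamma+\sum_x|f_i(x)-V(x)|.$$

Applying Markov's inequality to the second condition in (1), we obtain

$$\mathbb P(X_i\notin G\mid\mathbf Z)\le\gamma+\sum_x\Delta(x)+\sqrt{\frac mW}+\frac{\sqrt W\sum_x\nu(\{x\})\Delta(x)+16}{A}.\tag{4}$$

For each $x$, the sum of $\Delta(x)$ over windows is at most $4$. Summing (4) over the points in interior windows and dividing by $N$ therefore gives at most

$$\gamma+\frac{4mW}N+\sqrt{\frac mW}+\frac{4\Lambda W^{3/2}/N+16}{A}\ \le\ 9\gamma+N^{-1/6}+\frac{4\Lambda(2B)^{3/2}+16}A .$$

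The probability that a labeled point is frozen is at most $3W/N$ plus $B$ times this quantity. It is below $\eta$ when $\gamma$ is small and $A$ and $N$ are large. $\square$

### A.3 Proof of Theorem 1(b)

**Lemma A.3.** *Let $P,P'$ have densities $f,f'$ ordered as in Assumption 2. Write $F,F'$ for their distribution functions, $S(x)=P([x,\infty))$, $S'(x)=P'([x,\infty))$ and $\kappa=\|F-F'\|_\infty$. Then ${\rm d_{TV}}(P,P')=\kappa$, and for all $x$ and $t$,*

$$|f(x)-f'(x)|\min\{F(x),S'(x)\}\le\kappa\max\{f(x),f'(x)\},\tag{5}$$

$$\kappa\min\{F(t),S(t)\}\le(F-F')(t)+(F-F')(t-).\tag{6}$$

*Proof.* The densities cross once, which gives the first claim.

Integrating the defining inequality over points below $x$ gives $f(x)F'(x)\le f'(x)F(x)$. Hence $\{f(x)-f'(x)\}F(x)\le\kappa f(x)$. Integrating over points above $x$ gives $\{f'(x)-f(x)\}S'(x)\le\kappa f'(x)$. Together these prove (5).

For $x\ge t$, integrating over $(-\infty,t]\times(t,x]$ gives $F'(t)F(x)\le F(t)F'(x)$. Hence $F(t)(F-F')(x)\le(F-F')(t)$. For $x<t$, integrating over $(x,t)\times[t,\infty)$ similarly gives $S(t)(F-F')(x)\le(F-F')(t-)$. Taking the supremum over $x$ proves (6). $\square$

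*Error.* Fix an interior window and put $\Delta=\|D\|_\infty$.

If $\Delta>1/4$, then $G\ne\emptyset$ forces $e\ge1/8$ for large $N$. By the bounded differences inequality, this has probability at most $\exp(-cW)$ for some $c>0$. Such windows contribute $O(N\exp(-cW))$ in total to $\tau$ and $h$, which is negligible.

Suppose that $\Delta\le1/4$. Let $\kappa_\ell$ be the Kolmogorov distance between the laws of the first and last points of block $\ell$. Let $t$ be a median of $F^-$. Every point in the window has $F_i(t)\ge1/4$ and $1-F_i(t-)\ge1/2$. So (6) and telescoping give

$$\sum_{\ell\text{ in the window}}\kappa_\ell\le8\Delta.\tag{7}$$

On the event $G\neq\emptyset$ we have $\Delta\le A/\sqrt W+e$. The window therefore contributes $O(W^{-1/2})$ to $\tau$, and $\tau\lesssim NW^{-3/2}\lesssim1$.

Next let $v(x)=\min\{F^+(x),1-F^-(x-)\}$. By (5), for $i\in\ell$,

$$\big(\sqrt{f_i(x)}-\sqrt{f_{i_\ell}(x)}\big)^2\le|f_i(x)-f_{i_\ell}(x)|\,\kappa_\ell/v(x).$$

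Apply Lemma A.2 to the half-line that attains the minimum in $v(x)$. It gives $\mathbb P(x\in G\mid\mathbf Z)\lesssim v(x)/(W\Delta^2)$. Since $\int|f_i-f_{i_\ell}|\le2\kappa_\ell$, the window contributes to $h$ at most a constant times $\sum_\ell\kappa_\ell^2/(W\Delta^2)$. By (7), this is $O(1/W)$. Thus $h\lesssim N/W^2\lesssim N^{-1/3}$, and Lemma A.1 gives the error bound.

*Frozen points.* In Lemma A.3 we have $\int\min\{F,S\}\,dP\ge1/4$. So (6) implies

$$\kappa\le4\int\{(F-F')(t)+(F-F')(t-)\}\,d\nu(t)\qquad\text{whenever }P\le\nu .$$

Apply this to the first point of a window's lower neighbor and the last point of its upper neighbor. Telescoping shows that the sum of $\Delta$ over windows is at most $24\Lambda$.

For $i$ in an interior window,

$$\mathbb P(X_i\notin G\mid\mathbf Z)\le2\gamma+2\Delta+\frac8{\sqrt W}+\frac{\sqrt W\Delta+8}A .$$

The first three terms bound the two excluded tails. The last bounds the probability that $\|\hat D\|_\infty>A/\sqrt W$. Averaging over points and concluding as in Section A.2 completes the proof. $\square$

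### A.4 Proof of Theorem 2

For a cube $c$, let $\omega_c$ be the increase of $P_z(\{2\})$ from its bottom corner to its top corner. Telescoping along diagonals gives, for each interior window $w$,

$$\sum_{\text{cells }c\subset w}\omega_c\le dR^{d-1}\omega_w .$$

It also gives $\sum_c\omega_c\le d(KR)^{d-1}$, where the sum is over all cells in interior windows.

Each cell contains $O(1)$ points in expectation. Two points in a cell $c$ satisfy $|f_i(x)-f_j(x)|\le\omega_c$, and $\Delta(x)\ge\omega_w$ for both values of $x$. Inequality (3) still holds. Since $W\asymp K^2$ and $(KR)^d\asymp N$, we obtain

$$\tau\lesssim(KR)^{d-1}\lesssim N^{1-1/d},\qquad h\lesssim\frac{K^dR^{d-1}}W\lesssim N^{1-1/d-1/(d+2)} .$$

Lemma A.1 gives the error bound.

At most $\eta N/4$ points are left over when blocks are formed. The expected fraction of points in windows with a missing or underpopulated neighbor tends to zero.

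For the remaining windows, (4) holds with $\Lambda=2$. Each $\Delta(x)$ is at most the increase of $P_z(\{2\})$ from the bottom corner of the lower neighbor to the top corner of the upper neighbor. These increases sum to at most $3dK^{d-1}$, so their average over windows is $O(1/K)=O(W^{-1/2})$. The average of (4) is therefore at most $\gamma+o(1)+C'/A$, with $C'$ depending only on $d$. Choosing $\gamma$ small and $A$ and $N$ large completes the proof. $\square$

## B Proof of Theorem 4

Constants in this appendix depend only on $\rho$ and $d$. Throughout, $Y$ is constant.

**Step 1: reduction to total variation.** For a statistic with values in $\{0,1\}$, direct calculation gives

$$\int_0^1\{P(p\le\alpha)-\alpha\}\,d\alpha=\frac12-\mathbb Ep=\frac M{2(M+1)}\,\mathbb E\big[T(\mathbf X)-T(\tilde{\mathbf X})\big].$$

So the error is at least a quarter of the total variation distance between $(\mathbf X,\mathbf Z)$ and $(\tilde{\mathbf X},\mathbf Z)$. Hence, for any $P\in\mathcal R_m$ and any function $\phi$ with $|\phi|\le1$,

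$${\rm Err}(\mathcal S;\mathcal R_m)\ge\tfrac18\,\mathbb E\big[\phi(\mathbf X,\mathbf Z)-\phi(\tilde{\mathbf X},\mathbf Z)\big].\tag{8}$$

**Step 2: a prior on $\mathcal R_m$.** Set $\eta=\rho/12$ and

$$K=\max\big\{m,\lceil N^{1/(d+2)}/\eta\rceil\big\},\qquad R=\big\lceil(N/\eta)^{1/d}/K\big\rceil,\qquad R'=d(R-1)+1,$$

$$\lambda=\frac n{R'},\qquad L_0=\frac{d^2(1+\lambda)}\eta,\qquad b=\min\Big\{\frac m{8dK},\ \frac\eta4,\ L_0^{-1/2}\Big\}.$$

Divide $[0,1)^d$ into $K^d$ cubic windows, and each window into $R^d$ cubic cells. Let $w(z)$ and $c(z)$ be the window and cell containing $z$, and put

$$a(z)=\sum_{j=1}^d\lfloor Kz_j\rfloor,\qquad\sigma(z)=\sum_{j=1}^d\big(\lfloor KRz_j\rfloor\bmod R\big).$$

The parameter $\theta$ has independent components. For each window there is a uniform $J_w\in\{0,\dots,R'-1\}$. For each cell there are uniform signs $\varepsilon_{c,0},\dots,\varepsilon_{c,m},\varepsilon_c',\varepsilon_c''$.

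Call $z$, and its cell, *active* if $\sigma(z)=J_{w(z)}$. The active cells occupy at most a fraction $1/R$ of each window. Let $g_x=\min\{x,m-x\}/m$ and

$$\ell(z)=a(z)+\tfrac12\big\{1+{\rm sign}(\sigma(z)-J_{w(z)})\big\}.$$

Define $P_\theta$ by taking $Z$ uniform and, for $x=0,\dots,m$,

$$P_\theta(X\le x\mid Z=z)=\frac xm-g_x\Big\{\frac{\ell(z)}{4dK}-\frac bm\,\varepsilon_{c(z),x}\mathbb 1\{z\text{ active}\}\Big\}.\tag{9}$$

The corresponding probabilities are

$$f_\theta(x\mid z)=q_z(x)+\frac bm\big(g_x\varepsilon_{c(z),x}-g_{x-1}\varepsilon_{c(z),x-1}\big)\mathbb 1\{z\text{ active}\},$$

where $q_z(x)=1/m-(g_x-g_{x-1})\ell(z)/(4dK)$. Since $0\le\ell(z)\le dK$, we have $q_z(x)\in[\frac3{4m},\frac5{4m}]$. Hence $f_\theta(x\mid z)\in[\frac1{2m},\frac3{2m}]$.

Suppose that $z\preceq z'$ lie in different cells. Then either $a(z)<a(z')$, or they share a window and $\sigma(z)<\sigma(z')$. Because $b/m\le1/(8dK)$, the term in braces in (9) is at least as large at $z'$ as at $z$ in both cases. Thus $P_\theta\in\mathcal R_m$.

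**Step 3: the active cells cannot be located.** Let $\theta$ and $\theta'$ differ only in one $J_w$. Their conditional laws agree outside $w$. Inside $w$, their probabilities differ by at most $1/(4mK)$, plus a further $b/m$ on cells that are active under either parameter. The $\chi^2$-divergence at $z\in w$ is therefore at most $1/(4K^2)$, plus $4b^2$ on those cells.

Condition on $Z_i=z$, for any $i$ and $z$. The Kullback–Leibler divergence between the two laws of the whole sample is then at most

$$\frac{NK^{-d}+1}{4K^2}+4b^2\Big(\frac{2N}{K^dR}+1\Big).$$

The first term is at most $\eta^2/2$. The second is at most $\eta^2$: if $d=1$, use $N/(KR)\le\eta$ and $b\le\eta/4$; if $m=2$, use $b\le1/(4K)$. By Pinsker's inequality, the total variation distance is at most $\eta$.

**Step 4: the sampler changes many active points.** We use the following terms.

- A value $x$ is *central* if $g_x+g_{x-1}\ge\eta$. At most $2\eta m$ values are not central, so they have total probability at most $3\eta$.
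- A point is *alone* if no other of the $N$ points lies in its cell. This fails with probability at most $N(KR)^{-d}\le\eta$.
- A labeled point is *exposed* if it is alone and active.

Let $L$ be the number of exposed points. Let $L'$ be the number of these for which $X_i$ is central and $\tilde X_i\ne X_i$. Define

$$\pi_\theta(i,z)=P_\theta\big(\tilde X_i\ne X_i,\ X_i\text{ central},\ i\text{ alone}\ \big|\ Z_i=z\big).$$

The hypothesis on ${\rm Mov}$ gives $\sum_{i\le n}\int\pi_\theta(i,z)\,dz\ge n(\rho-4\eta)$ for every $\theta$.

Let $\theta[z]$ be $\theta$ with $J_{w(z)}$ replaced by $\sigma(z)$. Averaging over the prior and using Step 3,

$$\mathbb EL'=\frac1{R'}\sum_{i\le n}\int\mathbb E\,\pi_{\theta[z]}(i,z)\,dz\ \ge\ \lambda(\rho-5\eta).$$

Given $\theta$, the count $L$ is at most a binomial variable with mean at most $n/R\le d\lambda$. So $\mathbb E[L\mathbb 1\{L>L_0\}]\le d^2\lambda(1+\lambda)/L_0=\eta\lambda$. Since $L'\le L$,

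$$\mathbb E\big[L'\,\mathbb 1\{L\le L_0\}\big]\ge\lambda\rho/2.\tag{10}$$

**Step 5: a function that detects the changes.** For an exposed point $i$ in cell $c$, put $s_i(y)=\varepsilon_{c,y}-\varepsilon_{c,y-1}$ if $y\in[m]$, and $s_i(y)=\varepsilon_c'-\varepsilon_c''$ otherwise. With $t=1/(2\sqrt{L_0})$, define

$$\phi_\theta(\mathbf x,\mathbf Z)=\mathbb 1\{L\le L_0\}\,\sin\Big(t\sum_{i\text{ exposed}}s_i(x_i)\Big).$$

Condition on $(J_w)$, all the data and $\tilde{\mathbf X}$, and write $\mathbb E'$ for the conditional expectation. The sampler sees only the data, so the signs in different cells remain independent. If $i$ is exposed and $X_i=x$, the signs in its cell have density

$$1+\frac{b\,(g_x\varepsilon_{c,x}-g_{x-1}\varepsilon_{c,x-1})}{m\,q_{Z_i}(x)}$$

with respect to the uniform law. Consequently $u_i(y):=\mathbb E's_i(y)$ satisfies

$$u_i(x)=\frac{b\,(g_x+g_{x-1})}{m\,q_{Z_i}(x)},\qquad u_i(y)\le0\ \text{ for }y\ne x,\qquad|u_i(y)|\le\frac{4b}3 .$$

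Thus $u_i(X_i)-u_i(\tilde X_i)\ge0$ for every exposed point. For the points counted by $L'$, this difference is at least $4b\eta/5$.

Each $s_i(y)$ takes values in $\{0,\pm2\}$, and the perturbation of the density is odd in the signs. Therefore

$$\mathbb E'\exp\{\mathrm i\,ts_i(y)\}=\cos^2t\,\{1+\mathrm i\,u_i(y)\tan t\}.$$

On the event $\{L\le L_0\}$, it follows that

$$\mathbb E'\phi_\theta(\mathbf x,\mathbf Z)=(\cos t)^{2L}\,\Psi\big((u_i(x_i))_i\big),\qquad\text{where }\ \Psi(u)={\rm Im}\prod_i(1+\mathrm i\,u_i\tan t).$$

Here $(\cos t)^{2L}\ge(1-t^2)^{L_0}\ge3/4$.

If $\|u\|_\infty\le4b/3$, then $\sum_i|u_i|\tan t\le1$, because $b\le L_0^{-1/2}$ and $\tan t\le1.1t$. Any product of the factors in $\Psi$ then has modulus at least $1$ and argument at most $1$ in absolute value. So

$$\frac{\partial\Psi}{\partial u_j}=\tan t\cdot{\rm Re}\prod_{i\ne j}(1+\mathrm i\,u_i\tan t)\ge t\cos1\ge\frac t2 .$$

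Combining these bounds,

$$\mathbb E'\big[\phi_\theta(\mathbf X,\mathbf Z)-\phi_\theta(\tilde{\mathbf X},\mathbf Z)\big]\ge\tfrac3{10}\,tb\eta\,L'\,\mathbb 1\{L\le L_0\}.$$

**Step 6: the rate.** Take expectations, use (10), and apply (8) to a value of $\theta$ that does at least as well as the average. Since $m\le K$, this gives

$${\rm Err}(\mathcal S;\mathcal R_m)\gtrsim\frac{b\lambda}{\sqrt{1+\lambda}}\gtrsim\min\Big\{1,\ \frac{m\lambda}K,\ \frac{m\sqrt\lambda}K\Big\},\qquad\text{with }\ \lambda\gtrsim n\min\{1,KN^{-1/d}\}.$$

If $K=\lceil N^{1/(d+2)}/\eta\rceil$, then $\lambda\gtrsim nKN^{-1/d}$, and the three terms are at least of the orders of those in $r_d(m)$. Otherwise $K=m$ and $d=1$, and the bound is at least of order $\min\{1,mn/N\}\ge r_1(m)$. $\square$
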